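# Bulk, edge and corner limits in spatial image clustering: sharp thresholds for the random plane wave

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen and Wang (2019) defined the size distribution of the clusters of a random field in a square window, linking points of the excursion set that are less than $\delta$ apart. They left open what happens as the side $L$ of the window grows. For a stationary continuous field whose bounded clusters have intensity $\rho>0$, the distribution converges with error at most $124/(\rho\delta L)$ for $L\geq\delta$. We show that neither the hypothesis nor the dependence on $\rho L$ can be improved, even for an analytic, isotropic and mixing Gaussian field. The example is the random plane wave, with covariance $J_0$, thresholded at its mean. The limit is determined by the interior of the window if $\delta<\pi$, by its edges if $\pi\leq\delta<j_1$, and by its corners if $j_1\leq\delta<j_2$, where $j_m$ is the first positive zero of the Bessel function $J_m$. For $\delta\geq j_2$ a large window has exactly one cluster. For $1\leq\delta<\pi$ and $L\geq8$ the error has exact order $\min\{1,1/(\rho L)\}$. As $\eta=\pi-\delta$ decreases to zero, $\log(1/\rho)$ has exact order $\eta^{-1/2}\log(1/\eta)$.

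**Keywords and phrases:** Cluster size distribution, edge effects, random plane wave, spatial statistics.

## 1. Introduction

Ecologists often summarize an image of a landscape by the sizes of its vegetation patches; see, for example, Scanlon et al. (2007) and Staver et al. (2019). An image covers a bounded window, while the conclusions concern the whole landscape. It is therefore important to know when the patch sizes in a large window represent those in the plane, and how large the window has to be.

Chen and Wang (2019) gave a rigorous basis for such studies. They group the points where a random field exceeds a threshold by chains with steps shorter than $\delta$, and define the cluster size distribution as a ratio of expected counts. On a fixed square, they show that the empirical distribution from independent pixel images recovers it as the number of images and then the resolution increase. They close by suggesting that growing domains may require more regularity and may lead to quite different limits.

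For connected components, which correspond to $\delta=0$, the theory is well developed. Nazarov and Sodin (2009, 2016) proved laws of large numbers for the number of nodal domains of smooth Gaussian fields. Beliaev and Wigman (2018) obtained the limiting distribution of their areas. Their main example is the random plane wave of Berry (1977), the isotropic Gaussian model of a pattern with a single wavelength, here $2\pi$. Cheng and Ginos (2026) treat cluster sizes of lattice fields in expanding windows. In all of this work the limit comes from the interior of the window.

In this paper we show that linking changes the answer. The usual argument still gives convergence to an interior limit, without any smoothness, if bounded clusters have positive intensity $\rho$. However, smoothness and mixing do not imply $\rho>0$. For the random plane wave at threshold zero we find the limit for every $\delta>0$:

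| Linking distance | Mean number of clusters in $[0,L]^2$ | Limit of the size distribution |
|---|---|---|
| $\delta<\pi$ | order $L^2$ | bulk law |
| $\pi\leq\delta<3.83\ldots$ | order $L$ | edge law |
| $3.83\ldots\leq\delta<5.13\ldots$ | tends to a constant above 1 | corner law, with mass lost at infinity |
| $\delta\geq5.13\ldots$ | 1 for large $L$ | all mass lost at infinity |

We also prove a lower bound in the first regime. As $\eta=\pi-\delta\downarrow0$, the side length needed to approximate the bulk law to a small fixed accuracy is
$$\exp\{\Theta(\eta^{-1/2}\log(1/\eta))\}.$$
Since the error lies in the quantity being estimated, the estimator of Chen and Wang does not escape it with more images or finer pixels.

Our geometric tool is the method of weighted $\mu$-bubbles (Gromov (2019); Zhu (2021); Chodosh and Li (2024)). The number $\pi$ is already known as a bound on the width of a flat band carrying a positive solution of $\Delta f+f=0$. It follows from Theorem 1.1 of Hirsch et al. (2023), with $c=1/4$, applied to the product of the band and a circle. The effect of curvature on such bands is familiar from waveguides (Duclos and Exner (1995)). Our new step is to retain the tangential terms in the stability inequality and use them probabilistically. They force the field to vary very slowly along a long, almost straight arc, and we show that this is very unlikely.

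Section 2 gives the definitions. Section 3 contains the main results: geometric properties in Section 3.1, the general limit theorem in Section 3.2, and the example and lower bound in Section 3.3. Section 4 concludes, and three lemmas are proved in the Appendix.

## 2. Preliminaries

Let $y$ be a stationary random field on $\mathbb R^2$ with continuous paths and $P(y(0)>0)>0$, and let $A=\{s:y(s)>0\}$. Write $\lambda$ for Lebesgue measure, $d(s,S)$ for the distance from $s$ to $S$, and $B(z,r)$ and $\bar B(z,r)$ for open and closed discs. A *window* is the plane, a half-plane, a quadrant, a square or a disc, always closed. In particular, put
$$H=\mathbb R\times[0,\infty),\qquad Q=[0,\infty)^2,\qquad D_L=[0,L]^2.$$
The letters $c,c'$ denote positive absolute constants that may change from line to line.

**Definition 2.1.** (Clusters). Fix $\delta>0$ and a window $W$. Two points of $A\cap W$ are equivalent if they are joined by a finite chain in $A\cap W$ whose steps are shorter than $\delta$. The equivalence classes are the *clusters of $W$*.

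Three properties follow directly.

- **(C1)** If $C$ is a cluster of $W$, then $y\leq0$ on $\{s\in W:0<d(s,C)<\delta\}$.
- **(C2)** If two windows coincide on $\{s:d(s,C)<\delta\}$, then $C$ is a cluster of both or of neither.
- **(C3)** An $a\times b$ rectangle meets at most $4(a+\delta)(b+\delta)/(\pi\delta^2)$ clusters of $W$, because points in different clusters are at least $\delta$ apart.

The clusters can be recovered from the values of $y$ on a countable dense set, so the counts below are random variables.

**Definition 2.2.** (Distribution function). For $x\geq0$, let $N_x$ be the number of clusters of $D_L$ with area greater than $x$, and put
$$F_L(x)=1-E(N_x)/E(N_0).$$

After rescaling $D_L$ to the unit square, this is the distribution function of Chen and Wang (2019).

**Definition 2.3.** (Intensities). The *anchor* of a bounded cluster is the leftmost of the lowest points of its closure. Counting only bounded clusters with area greater than $x$, let

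- $\rho_x$ be the mean number of clusters of $\mathbb R^2$ anchored in $[0,1)^2$;
- $\sigma_x$ be the mean number of clusters of $H$ anchored in $[0,1)\times[0,\infty)$;
- $\tau_x$ be the mean number of clusters of $Q$.

Write $\rho=\rho_0$, $\sigma=\sigma_0$ and $\tau=\tau_0$. By (C3), $\rho<\infty$. If $\rho>0$, the *bulk law* is $F_\infty(x)=1-\rho_x/\rho$.

**Definition 2.4.** (Waves). A *wave* is a real solution $f\not\equiv0$ of $\Delta f+f=0$ on $\mathbb R^2$. Its clusters are defined with $A=\{f>0\}$. The *random plane wave* is the centered Gaussian field with covariance $J_0(\|s-s'\|)$. In polar coordinates it is
$$y=\xi_0J_0(r)+\sqrt2\sum_{m\geq1}J_m(r)(\xi_m\cos m\theta+\xi_m'\sin m\theta),\tag{2.1}$$
with independent standard normal coefficients.

The random plane wave is almost surely a wave, and hence analytic. It is mixing because its covariance tends to zero. Let $j_m$ be the first positive zero of $J_m$, so that
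$$j_0=2.404\ldots,\quad j_1=3.831\ldots,\quad j_2=5.135\ldots,\quad j_4=7.588\ldots.$$
See Watson (1944) for the properties of Bessel functions used below. We need five standard facts.

- **(W1)** A wave that is nonpositive on an open set is negative there. It is subharmonic on that set, so this follows from the strong maximum principle and analyticity.
- **(W2)** A wave is positive somewhere in every open disc of radius 3. This follows from (W1), since its mean over any circle of radius $j_0$ is zero.
- **(W3)** Every bounded component of the positive set of a wave has area at least $\pi j_0^2$, by the Faber–Krahn inequality.
- **(W4)** With positive probability, the random plane wave approximates any given wave uniformly on a given disc, to any given accuracy. Indeed, each wave has a locally uniformly convergent expansion in the functions in (2.1).
- **(W5)** Almost surely, the random plane wave vanishes identically on no line segment.

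For (W5), analyticity would make $y$ vanish on a whole line. Evaluating $y$ at three points at unit spacing on each line gives a smooth Gaussian field with two parameters and a fixed nondegenerate distribution in $\mathbb R^3$. Such a field almost surely has no zero (Azaïs and Wschebor (2009), Proposition 6.11).

Along a smooth curve, a dot denotes differentiation in arc length and $\kappa$ denotes curvature. Where a wave $f$ is nonzero, write $v=\log|f|$.

**Definition 2.5.** (Flat arcs). A smooth arc of length $R$ is *flat* for $f$ if $f$ has no zero on it and
$$\int(\kappa^2+\dot v^2)\leq\frac1{10R}.$$

## 3. Main results

### 3.1. Some geometric properties

This subsection is deterministic. By (C1), a cluster is surrounded by a band of width $\delta$ on which the wave is nonpositive. The first lemma finds well-behaved curves in that band.

**Lemma 3.1.** *Let $f$ be a wave, $W$ the plane or a closed disc, and $C$ a bounded cluster of $W$. Let $U$ be an open disc whose closure lies in the interior of $W$. Take $0<\delta'<\delta$ and put $\epsilon=\pi^2/\delta'^2-1$.*

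*There is an open set $V\supset\bar C$ with $\bar V\subset\{s:d(s,C)<\delta\}$, bounded by finitely many disjoint smooth simple closed curves, with the following property. For each boundary curve $\Gamma$, we have $f<0$ on $\Gamma\cap U$, and*
$$\int_\Gamma\Big(\frac{\kappa^2}2+\dot v^2-2\epsilon\Big)\psi^2\leq\int_\Gamma\big(\dot\psi^2+2\dot v\psi\dot\psi\big)\tag{3.1}$$
*for every Lipschitz function $\psi$ on $\Gamma$ supported in $U$.*

*Proof.* See Appendix A.1. □

Suppose that $\Gamma\subset U$, which can always be arranged when $W$ is the plane. Writing $|\Gamma|$ for its length and taking $\psi=1$ gives
$$\int_\Gamma(\kappa^2+\dot v^2)\leq4\epsilon|\Gamma|.\tag{3.2}$$
If also $\Gamma\subset\bar B(z,r)$ and $\gamma$ is its arc length parametrization, then
$$|\Gamma|=-\int_\Gamma(\gamma-z)\cdot\ddot\gamma\leq r|\Gamma|^{1/2}\Big(\int_\Gamma\kappa^2\Big)^{1/2}.$$
Together with (3.2), this yields
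$$4\epsilon r^2\geq1.\tag{3.3}$$

For $K\geq13$, call a point $z$ *$K$-linked* if all of $A\cap B(z,10)$ lies in one cluster of $\bar B(z,K)$.

**Lemma 3.2.** *Let $f$ be a wave.*

*(1) If $\delta>\pi$, there is $K_\delta\geq13$, depending only on $\delta$, such that every point is $K_\delta$-linked.*

*(2) If $\delta=\pi$ and $z$ is not $K$-linked, then $B(z,K)$ contains a flat arc of length $(K-12)/40$.*

*Proof.* Suppose that $p,q\in A\cap B(z,10)$ lie in different clusters of $W=\bar B(z,K)$. Apply Lemma 3.1 to the cluster of $p$, with $U=B(z,K-1)$. In case (1) take $\delta'=(\pi+\delta)/2$, so that $\epsilon<0$. In case (2) choose $\delta'$ so that $\epsilon=1/(4K^2)$.

Since $p\in V$ and $q\notin\bar V$, some boundary curve $\Gamma$ meets $B(z,10)$. By (3.3), $\Gamma$ is not contained in $U$. It therefore has an arc of length $\Lambda=K-12$ inside $U$. Put $\psi(t)=\sin(\pi t/\Lambda)$ on this arc and $\psi=0$ elsewhere. Using $2\dot v\psi\dot\psi\leq\dot v^2\psi^2/2+2\dot\psi^2$ in (3.1), we obtain
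$$\int(\kappa^2+\dot v^2)\psi^2\leq\int(6\dot\psi^2+4\epsilon\psi^2)=\frac{3\pi^2}\Lambda+2\epsilon\Lambda.$$

In case (1) the right side is negative for large $K$, a contradiction. In case (2) it is at most $32/\Lambda$. On the middle half of the arc we have $\psi^2\geq1/2$. Divide that half into 20 arcs of length $R=\Lambda/40$. On one of them, $\int(\kappa^2+\dot v^2)\leq3.2/\Lambda=0.08/R$. □

Suppose that $L\geq4K$ and every integer point of $[K,L-K]^2$ is $K$-linked. By (W2), the discs of radius 10 around neighboring integer points share a point of $A$. Hence all of $A\cap[K,L-K]^2$ lies in one cluster of $D_L$, which we call the *main cluster*.

For $\delta>\pi$ the same argument applies to $Q$. It gives an unbounded main cluster containing $A\cap[K_\delta,\infty)^2$.

**Theorem 3.1.** *If $\delta\geq\pi$, no wave has a bounded cluster in the plane. If $\delta>\pi$, the positive set of every wave is a single cluster of the plane.*

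*If $\delta<\pi$, let $r_\delta$ be the infimum, over all waves, of the radii of discs that contain a cluster of the plane. Then*
$$R_\delta-\delta\leq r_\delta\leq R_\delta+\pi,\qquad\text{where } R_\delta=\frac{\delta}{2\sqrt{\pi^2-\delta^2}}.$$

*Proof.* Suppose that a cluster lies in a disc of radius $r$. The curves of Lemma 3.1 lie in the concentric disc of radius $r+\delta$. Letting $\delta'\uparrow\delta$ in (3.3) gives
$$4(\pi^2/\delta^2-1)(r+\delta)^2\geq1.$$
Thus $\delta<\pi$ and $r\geq R_\delta-\delta$. The claim for $\delta>\pi$ follows from Lemma 3.2(1) and (W2), as for the main cluster.

The function $u(r)=\sqrt rJ_0(r)$ satisfies $u''+(1+1/(4r^2))u=0$. By Sturm comparison, consecutive positive zeros $a<b$ of $J_0$ satisfy
$$\pi\Big(1+\frac1{4a^2}\Big)^{-1/2}\leq b-a\leq\pi.\tag{3.4}$$
The left side increases with $a$ and equals $\delta$ at $a=R_\delta$. Let $a$ be the first zero that is at least $R_\delta$. Then $a\leq R_\delta+\pi$ and $b-a\geq\delta$. One of the waves $\pm J_0$ is negative for $a<r<b$ and positive just inside $r=a$, so it has a cluster in $B(0,a)$. □

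### 3.2. The limiting distribution function and its approximation

The next result is the bound whose sharpness we will establish. It adapts the boundary counting argument of Nazarov and Sodin (2016) and Beliaev and Wigman (2018), with (C3) taking the place of smoothness.

**Theorem 3.2.** *Let $y$ be any stationary continuous field as in Section 2, and let $L\geq\delta$. For all $x\geq0$,*
$$|E(N_x)-\rho_xL^2|\leq62L/\delta.\tag{3.5}$$
*If $\rho>0$, then*
$$\sup_{x\geq0}|F_L(x)-F_\infty(x)|\leq\frac{124}{\rho\delta L}.\tag{3.6}$$

*Proof.* The set $S=\{s:d(s,\partial D_L)\leq\delta\}$ is covered by four rectangles of size $(L+2\delta)\times2\delta$. By (C3), it meets at most $192L/(\pi\delta)\leq62L/\delta$ clusters of any window.

Let $I_x$ count the clusters of the plane that lie in $D_L\setminus S$ and have area greater than $x$. By (C2), $0\leq N_x-I_x\leq62L/\delta$. A chain cannot jump across $S$, so a bounded cluster of the plane anchored in $[0,L)^2$ either lies in $D_L\setminus S$ or meets $S$. By stationarity,
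$$0\leq\rho_xL^2-E(I_x)\leq62L/\delta.\tag{3.7}$$
This proves (3.5). Since $N_x\leq N_0$,
$$\Big|\frac{E(N_x)}{E(N_0)}-\frac{\rho_x}\rho\Big|\leq\frac{|E(N_x)-\rho_xL^2|+|E(N_0)-\rho L^2|}{\rho L^2},$$
which gives (3.6). □

**Remark 1.** Suppose that $y$ is centered Gaussian and the support of its spectral measure has nonempty interior. Then $\rho>0$ for every $\delta$, by the usual support argument. A compactly supported signed measure that annihilates $y$ has an analytic Fourier transform vanishing on an open set, so it is zero. The law of $y$ thus has full support in the continuous functions on any closed disc. In particular, with positive probability $y(0)>0$ and $y<0$ on a surrounding annulus of width $\delta$. This covers the three covariances simulated by Chen and Wang (2019).

### 3.3. Applications to the random plane wave

From now on $y$ is the random plane wave. Its zero set has zero area almost surely, so it meets condition (3.1) of Chen and Wang (2019), under which their estimator is consistent for $F_L$. We need two probabilistic lemmas.

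**Lemma 3.3.** *For all sufficiently large $R$, outside an event of probability at most $\exp(-cR\log R)$, no flat arc of length $R$ starts in $[0,1]^2$.*

*Proof.* See Appendix A.2. □

**Lemma 3.4.** *Let $m\in\{1,2\}$.*

*(1) Almost surely, every open circular sector of radius $j_m$ and angle $\pi/m$ meets $A$.*

*(2) If $0<a<b<j_m$, then with positive probability $y(0)>0$ and $y<0$ on $\{a\leq r\leq b,\ 0\leq\theta\leq\pi/m\}$.*

*Proof.* See Appendix A.3. □

We can now describe the limit for every linking distance.

**Theorem 3.3.** *For the random plane wave at threshold zero, the following hold as $L\to\infty$ with $\delta$ fixed.*

*(1) If $\delta<\pi$, then $\rho>0$, $E(N_0)\sim\rho L^2$, and $F_L\to F_\infty$ uniformly.*

*(2) If $\pi\leq\delta<j_1$, then $\rho=0$, $0<\sigma<\infty$, $E(N_0)\sim4\sigma L$, and $F_L(x)\to1-\sigma_x/\sigma$ uniformly in $x$.*

*(3) If $j_1\leq\delta<j_2$, then $\rho=\sigma=0$, $0<\tau<\infty$, $E(N_0)\to1+4\tau$, and for each $x\geq0$,*
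$$F_L(x)\to\frac{4(\tau-\tau_x)}{1+4\tau}.$$

*(4) If $\delta\geq j_2$, then $N_0=1$ almost surely once $L$ exceeds an absolute constant, and $F_L(x)\to0$ for each $x$.*

*The limit in (1) vanishes for $x<\pi j_0^2$. The limits in (2) and (3) are positive for every $x>0$.*

*Proof.* (1) By (3.4), $J_0$ is negative on some closed annulus of width $\delta$ centered at the origin, and $J_0(0)>0$. By (W4), the origin lies in a bounded cluster with positive probability. Hence $\rho>0$ and Theorem 3.2 applies. A cluster of the plane is a union of components of $A$, so (W3) gives $F_\infty(x)=0$ for $x<\pi j_0^2$.

(2) Theorem 3.1 gives $\rho=0$. By (C2), each bounded cluster of $H$ therefore has its anchor at height less than $\delta$. Thus $\sigma<\infty$ by (C3), and at most $O(L)$ such clusters are anchored above $[0,L)$. Likewise $N_0=O(L)$. Both bounds are deterministic.

Apply Lemma 3.4(2) with $m=1$, $a$ small and $b=a+\delta$. With positive probability, $H$ has a cluster inside $B(0,a)$. Hence $\sigma>\sigma_x$ for every $x>0$.

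Take $K=K_\delta$ if $\delta>\pi$, and $K=\log L$ if $\delta=\pi$. Let $\mathcal M$ be the event that all integer points of $[K,L-K]^2$ are $K$-linked. It is certain in the first case. In the second, Lemmas 3.2 and 3.3 give
$$P(\mathcal M^c)\leq(L+1)^2\exp(-c\log L\log\log L)=O(1/L).$$
Thus $\mathcal M^c$ contributes $O(1)$ to each expectation below.

Put $T=(2K,L-2K)\times[0,K)$. By (C2), the clusters of $H$ contained in $T$ are the clusters of $D_L$ contained in $T$. Let $Y_x$ count those with area greater than $x$.

On $\mathcal M$, a cluster of $D_L$ other than the main one avoids $[K,L-K]^2$. The four copies of $T$ along the sides are more than $\delta$ apart. The cluster therefore either lies in one of them or meets a corner square of side $2K$. By (C3) and isotropy,
$$E(N_x)=4E(Y_x)+O(K^2).$$

Next consider a bounded cluster of $H$ that is anchored above $[0,L)$ but not contained in $T$. Start a chain near its anchor and follow it to its first point outside $T$. That point lies in one of the sets
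$$[-1,2K]\times[0,2K],\qquad[L-2K,L+1]\times[0,2K],\qquad[K,L-K]^2.$$
The first two meet $O(K^2)$ clusters. On $\mathcal M$ the third meets only one. Hence $\sigma_xL=E(Y_x)+O(K^2)$, and so
$$E(N_x)=4\sigma_xL+O(K^2)$$
uniformly in $x$. This proves (2).

(3) Suppose that $C$ is a bounded cluster of $H$, and let $p$ be a highest point of $\bar C$. By (C1), $y\leq0$ on the open upper half-disc with center $p$ and radius $\delta$. Lemma 3.4(1) excludes this almost surely. Thus $\sigma=0$, and the same argument applies to every half-plane.

Take $K=K_\delta$. By the classification in part (2), every cluster of $D_L$ other than the main one now meets a corner square of side $2K$. In the same way, every bounded cluster of $Q$ meets $[0,2K]^2$. So $N_0$ and the number of bounded clusters of $Q$ are bounded by a constant, and $\tau<\infty$. Lemma 3.4(2) with $m=2$ gives $\tau>\tau_x$ for every $x>0$.

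Let $i_1$ be the least integer $i>2K$ such that $y>0$ on $\{i\}\times[0,K]$. Define $i_2$ similarly using $[0,K]\times\{i\}$, and put $\beta=\max(i_1,i_2)$. Each segment is positive with positive probability, by (W4) applied to $\cos s_1$ and invariance under rigid motions. By ergodicity, $\beta<\infty$ almost surely.

If $L>3\beta$, both segments belong to the main cluster, in $D_L$ and in $Q$. Any other cluster stays within distance $K$ of the boundary and at distance at least $\delta$ from these segments. If it meets $[0,2K]^2$, it is therefore confined to $[0,\beta]^2$. By (C2), the clusters of $D_L$ of this kind are exactly the bounded clusters of $Q$.

With probability tending to one, this description holds at all four corners. The area of the main cluster is at least $\lambda(A\cap[K,L-K]^2)$, which tends to infinity by ergodicity. Since all the counts are bounded, $E(N_x)\to1+4\tau_x$. This proves (3).

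(4) Increasing $\delta$ can only merge clusters, so we may take $\delta=j_2$. Let $L\geq2K_\delta$, and let $o$ be the center of $D_L$. For a cluster $C$, let $p\in\bar C$ be closest to $o$, and put $r=\|p-o\|\leq L/\sqrt2$.

Suppose that $r\geq10$. Consider a ray from $p$ at angle $\alpha$ to $o-p$, where $|\alpha|<\pi/4$. The distance to $o$ decreases along the ray for a length $r\cos\alpha>j_2$. At the end of that length it equals $r|\sin\alpha|<L/2$, so the endpoint lies in $D_L$. By convexity, the open sector of radius $j_2$ formed by these rays lies in $D_L\setminus\bar C$. This contradicts (C1) and Lemma 3.4(1).

Hence every cluster meets $B(o,10)$. Lemma 3.2(1) and (W2) give $N_0=1$. Finally, $F_L(x)=P(\lambda(A\cap D_L)\leq x)\to0$ by ergodicity. □

The last theorem shows that (3.6) has the right order, and finds how its constant diverges at the first threshold.

**Theorem 3.4.** *For the random plane wave at threshold zero, the following hold.*

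*(1) For all $1\leq\delta<\pi$ and $L\geq8$,*
$$c\min\Big\{1,\frac1{\rho L}\Big\}\leq\sup_{x\geq0}|F_L(x)-F_\infty(x)|\leq124\min\Big\{1,\frac1{\rho L}\Big\}.$$

*(2) If $\eta=\pi-\delta>0$ is sufficiently small, then*
$$\exp\Big(-c'\eta^{-1/2}\log\frac1\eta\Big)\leq\rho\leq\exp\Big(-c\,\eta^{-1/2}\log\frac1\eta\Big).$$

*Proof.* (1) The upper bound follows from (3.6). For the lower bound, let $p_0>0$ be the probability in Lemma 3.4(2) with $m=1$, $a=1/2$ and $b=\pi+1/2<j_1$. Translate that event to the points $(8i-4,0)$ for $1\leq i\leq\lfloor L/8\rfloor$. Each occurrence gives a different cluster of $D_L$ with area less than 1. Thus $E(N_0-N_1)\geq p_0L/16$, and (3.5) gives
$$F_L(1)\geq\frac{p_0}{16(\rho L+62)}.$$
Since $F_\infty(1)=0$ by Theorem 3.3, the claim follows.

(2) We use the fact that $R_\delta\sim\sqrt{\pi/(8\eta)}$.

(Upper bound) Apply Lemma 3.1 to a bounded cluster of the plane, choosing $\delta'<\delta$ so that $\epsilon=1/(2R_\delta^2)$. By (3.2), some closed curve $\Gamma$ within distance $\delta$ of the cluster satisfies
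$$\int_\Gamma(\kappa^2+\dot v^2)\leq2|\Gamma|/R_\delta^2.$$
Since $2\pi\leq\int_\Gamma|\kappa|\leq\sqrt2|\Gamma|/R_\delta$, its length exceeds $R_\delta$. Put $R=R_\delta/5$. Averaging over starting points gives an arc of length $R$ on which the integral is at most $2/(25R)$. This arc is flat.

So every bounded cluster is within distance $\pi$ of a unit lattice square in which a flat arc of length $R$ starts. By (C3), each square serves at most $c'$ clusters. Lemma 3.3 now gives $E(I_0)\leq c'L^2\exp(-cR\log R)$. Divide by $L^2$, let $L\to\infty$, and use (3.7).

(Lower bound) We make the radial term of (2.1) dominate, in the manner of the barrier construction of Nazarov and Sodin (2009). Now write $R=R_\delta$. Choose consecutive zeros $a<b$ of $J_0$ with $2R\leq a\leq2R+2\pi$ and $J_0<0$ on $(a,b)$. By (3.4), $b-a-\delta\geq cR^{-2}$.

The function $-\sqrt rJ_0(r)$ is concave on $[a,b]$ and vanishes at the endpoints. Its maximum there tends to $\sqrt{2/\pi}$ as $a\to\infty$. Hence $J_0\leq-cR^{-5/2}$ on the closed interval of length $\delta$ centered in $[a,b]$.

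Put $n=\lceil4b\rceil$ and consider the event
$$\xi_0\geq1,\qquad|\xi_m|,|\xi_m'|\leq R^{-4}\ \ (1\leq m\leq n),\qquad|\xi_m|,|\xi'_m|\leq m\ \ (m>n).$$
Its probability is at least $\exp(-c'R\log R)$. We have $|J_m|\leq1$ for all $m$, and $|J_m(r)|\leq(r/2)^m/m!\leq2^{-m}$ for $r\leq b$ and $m>n$. On this event, therefore,
$$|y-\xi_0J_0|\leq c'R^{-3}\quad\text{on }\bar B(0,b).$$
For large $R$ it follows that $y(0)>0$ and $y<0$ on an annulus of width $\delta$ inside $B(0,b)$. A bounded cluster is then anchored in $B(0,b)$. Thus $\pi b^2\rho\geq\exp(-c'R\log R)$, which completes the proof. □

**Remark 2.** Since $\Delta y=-y$, the vector $(y,\nabla y,\nabla^2y)$ is degenerate, whereas Theorem 3.7 of Chen and Wang (2019) assumes nondegeneracy. That assumption does not ensure $\rho>0$ either.

Take $\tilde y(s)=y(s)+y'(2s)$, where $y'$ is an independent copy of $y$. No nonzero polynomial of degree at most two vanishes on two concentric circles, so this analytic field satisfies all the hypotheses of their theorem. Every translate of $\tilde y$ integrates to zero against the convolution of the uniform measures on circles of radii $j_0$ and $j_0/2$. By analyticity, $\tilde y$ is positive somewhere in every closed disc of radius $3j_0/2$. For $\delta>3j_0$ its positive set is therefore one unbounded cluster.

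## 4. Concluding remarks

We have studied how far the distribution function of Chen and Wang (2019) extends to growing windows. Theorem 3.2 gives convergence to the bulk law for every stationary continuous field with $\rho>0$. Theorem 3.3 shows that smoothness, isotropy and mixing cannot replace this condition, and it identifies the limits that arise for the random plane wave when the condition fails. Theorem 3.4 shows that the error bound is sharp, and that for one fixed field the required window size can grow faster than any power of $1/(\pi-\delta)$.

These effects occur when $\delta$ is near or above half a wavelength. They do not conflict with the use of a very small $\delta$, but they may matter when a regular pattern is grouped at a distance comparable to its spacing.

Several questions remain. We have not determined whether $\log(1/\rho)$ divided by $\eta^{-1/2}\log(1/\eta)$ has a limit, or how $\sigma$ and $\tau$ vanish at $j_1$ and $j_2$. It would also be useful to estimate $\rho$ for spectra that fill a thin annulus, where Remark 1 gives positivity but no quantitative bound.

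## Appendix A: Proofs of Lemmas

### A.1. Proof of Lemma 3.1

We use the planar case of Proposition 12 of Chodosh and Li (2024), in the numbering of the arXiv version; see also Zhu (2021).

*Let $M$ be a compact smooth planar domain whose boundary components are divided into nonempty sets $\partial_+M$ and $\partial_-M$. Let $w>0$ be smooth on $M$. Let $h$ be smooth in the interior, with $h\to\pm\infty$ at $\partial_\pm M$. Let $V_0$ be a region with smooth interior boundary that contains a neighborhood of $\partial_+M$ and avoids a neighborhood of $\partial_-M$. Among sets of finite perimeter that agree with $V_0$ near $\partial M$, the functional*
$$\mathcal A(V)=\int_{\partial V\cap\operatorname{int}M}w-\int_M(1_V-1_{V_0})hw$$
*has a minimizer with smooth boundary.*

*Proof.* (Construction) Fix $0<\zeta<(\delta-\delta')/3$. Mollifying $d(\cdot,C)$ gives a smooth function $g_0$ with $\|\nabla g_0\|\leq1$ and $|g_0-d(\cdot,C)|\leq\zeta$. By Sard's theorem, there is $t_0\in(\zeta,2\zeta)$ such that $0$, $\delta'/2$ and $\delta'$ are regular values of $g=g_0-t_0$. Then $g<0$ on $\bar C$, and $d(\cdot,C)<\delta$ on $\{g\leq\delta'\}$.

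The compact set $M=\{0\leq g\leq\delta'\}$ lies in $\{0<d(\cdot,C)<\delta\}$. By (C1) and (W1), $f<0$ on $M\cap\operatorname{int}W$. Using a cutoff, choose a smooth function $v$ on $M$ that equals $\log(-f)$ near $M\cap\bar U$. Put
$$w=e^{2v},\qquad k=\pi/\delta',\qquad h=2k\cot(kg).$$
Since $k^2=1+\epsilon$,
$$\|\nabla h\|\leq2k^2+h^2/2=2+2\epsilon+h^2/2.\tag{A.1}$$

On each component of $M$ that meets both $\{g=0\}$ and $\{g=\delta'\}$, take a minimizer with $V_0=\{g<\delta'/2\}$. Let $V$ be the interior of the union of these minimizers, the set $\{g\leq0\}$, and the components of $M$ that miss $\{g=\delta'\}$. Then $V$ satisfies the stated inclusions, and its boundary consists of the interior boundary curves of the minimizers.

(Variation) Let $\Gamma$ be one of these curves, with outward unit normal $n$ and with $\dot n=\kappa\dot\gamma$. Subscripts $n$ and $nn$ denote first and second derivatives in the direction $n$.

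Move $\Gamma$ to $\gamma+t\phi n$, where $\phi$ is smooth. The length element becomes $1+t\kappa\phi+t^2\dot\phi^2/2+O(t^3)$, and the area element at normal distance $r$ is $1+r\kappa$. The first derivative of $\mathcal A$ at $t=0$ is therefore $\int_\Gamma(w_n+\kappa w-hw)\phi$. It vanishes for all $\phi$, so
$$h=\kappa+2v_n.\tag{A.2}$$
The second derivative is nonnegative. By (A.2), it equals
$$\int_\Gamma\Big[w\dot\phi^2+\big(w_{nn}+2\kappa w_n-(hw)_n-\kappa hw\big)\phi^2\Big]=\int_\Gamma w\Big[\dot\phi^2+(2v_{nn}-\kappa^2-h_n)\phi^2\Big].$$

On $\Gamma\cap U$, the wave equation gives $\Delta v=-1-v_n^2-\dot v^2$. We also have $\Delta v=v_{nn}+\ddot v+\kappa v_n$. Using (A.2) and then (A.1),
$$\begin{aligned}2v_{nn}-\kappa^2-h_n&=-2\dot v^2-2\ddot v-\frac{\kappa^2}2-\Big(2+\frac{h^2}2+h_n\Big)\\&\leq-2\dot v^2-2\ddot v-\frac{\kappa^2}2+2\epsilon.\end{aligned}$$
Now take $\phi=e^{-v}\psi$, with $\psi$ smooth and supported in $U$. Then
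$$0\leq\int_\Gamma\Big[(\dot\psi-\dot v\psi)^2+\Big(2\epsilon-2\dot v^2-2\ddot v-\frac{\kappa^2}2\Big)\psi^2\Big].$$
Since $-2\int\ddot v\psi^2=4\int\dot v\psi\dot\psi$, this is (3.1). It extends to Lipschitz $\psi$ by approximation. □

### A.2. Proof of Lemma 3.3

*Proof.* The proof has three parts. Write $e_\theta=(\cos\theta,\sin\theta)$.

(Nondegeneracy) Fix $\ell\geq1$. Call points $z_1,\dots,z_N$ *aligned* if there is a unit vector $e$ such that, whenever $i<j$, the vector $z_j-z_i$ has length at least $\ell(j-i)/2$ and makes an angle at most $\pi/4$ with $e$. We claim that, for a suitable absolute $\ell$, the covariance matrix of $y$ at aligned points has all eigenvalues at least $c$.

By isotropy we may take $e=e_0$. Choose a smooth nonzero function $0\leq\chi\leq1$ supported in $|\theta-\pi/2|\leq\pi/8$, and put
$$G(z)=\frac1{2\pi}\int\chi(\theta)e^{\mathrm iz\cdot e_\theta}\,d\theta.$$
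If $z$ makes an angle at most $\pi/4$ with $e_0$, then $|\partial_\theta(z\cdot e_\theta)|\geq\|z\|\sin(\pi/8)$ on the support of $\chi$. Two integrations by parts give $|G(\pm z)|\leq c'\|z\|^{-2}$. For real $u_1,\dots,u_N$ it follows that
$$\begin{aligned}\operatorname{Var}\Big(\sum_ju_jy(z_j)\Big)&=\frac1{2\pi}\int_0^{2\pi}\Big|\sum_ju_je^{\mathrm iz_j\cdot e_\theta}\Big|^2d\theta\\&\geq\sum_{i,j}u_iu_jG(z_i-z_j)\geq\big(G(0)-c'\ell^{-2}\big)\sum_ju_j^2.\end{aligned}$$
Fixing $\ell$ large proves the claim. Bounding the Gaussian density, we get, for aligned points, real $a_j$ and $t>0$,
$$P\big(|y(z_j)-a_j|\leq t\text{ for all }j\big)\leq(c't)^N.\tag{A.3}$$

(Discretization) Let $\mathcal G$ be the event that $|y|+\|\nabla y\|\leq R^{3/5}$ on $B(0,2R)$. Applying the Borell–TIS inequality (Adler and Taylor (2007), Theorem 2.1.1) on unit squares gives
$$P(\mathcal G^c)\leq c'R^2\exp(-cR^{6/5}).\tag{A.4}$$

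Suppose that $\mathcal G$ holds and that $\gamma:[0,R]\to\mathbb R^2$ is a flat arc starting in $[0,1]^2$. Put $m=\lfloor R/(40\ell)\rfloor$, and consider the first $2m$ consecutive intervals of length $20\ell$ in $[0,R]$. On at least $m$ of them,
$$\int(\kappa^2+\dot v^2)\leq\frac1{10Rm}\leq c'R^{-2}.$$
Let $t_1<\dots<t_m$ be the left endpoints of $m$ such intervals. By the Cauchy–Schwarz inequality, $\dot\gamma$ and $v$ vary by at most $c'/R$ on each of them. Hence $y\circ\gamma$ varies by at most $c'R^{-2/5}$ on each.

Round the coordinates of $\gamma(t_i)$, the angle of $\dot\gamma(t_i)$ and the value $y(\gamma(t_i))$ to multiples of $1/R$. Call the results $p_i$, $\theta_i$ and $a_i$, and put $z_{ij}=p_i+j\ell e_{\theta_i}$ for $0\leq j\leq19$. Then $\|z_{ij}-\gamma(t_i+j\ell)\|\leq c'/R$, so on $\mathcal G$,
$$|y(z_{ij})-a_i|\leq c'R^{-2/5}\quad\text{for all }i,j.\tag{A.5}$$

The total turning of $\gamma$ is at most $\int|\kappa|\leq10^{-1/2}<\pi/8$. A chord spanning arc length $t$ therefore has length at least $t\cos(\pi/8)$, and makes an angle at most $\pi/8$ with $\dot\gamma(0)$. The numbers $t_i+j\ell$ are distinct multiples of $\ell$. For large $R$, the $20m$ points $z_{ij}$ are thus aligned, in lexicographic order.

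(Union bound) Each triple $(p_i,\theta_i,a_i)$ has at most $c'R^4\cdot R\cdot R^{8/5}\leq R^7$ possible values. By (A.3), the probability that (A.5) holds for some list of triples with aligned points is at most
$$R^{7m}(c'R^{-2/5})^{20m}=(c'^{20}/R)^m\leq\exp(-cR\log R).$$
Combining this with (A.4) completes the proof. □

### A.3. Proof of Lemma 3.4

*Proof.* Let $S=\{0<r<j_m,\ 0<\theta<\pi/m\}$ and $\phi=J_m(r)\sin m\theta$. The wave $\phi$ is positive in $S$ and zero on $\partial S$. Its outward normal derivative is negative except at the endpoints of the bounding radii.

(1) For any wave $f$, Green's identity gives $\int_{\partial S}f\,\partial_n\phi=0$. If $f\leq0$ on $S$, then $f$ must vanish on $\partial S$, which contains a segment. This argument applies to every position of the sector, so the claim follows from (W5).

(2) Since $J_4>0$ on $[a,b]$, there is $t>0$ such that $J_0-tJ_4<0$ on $[a,b]$. Put
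$$g=J_0(r)-tJ_4(r)\cos4\theta,\qquad Z=\{a\leq r\leq b,\ 0\leq\theta\leq\pi/m\}.$$
On the two straight sides of $Z$ we have $\cos4\theta=1$, so $g<0$ in a neighborhood of them. On the rest of $Z$, the function $\phi$ is bounded below by a positive constant. Also $\phi\geq0$ throughout $Z$. For small $\alpha>0$, the wave $\alpha g-\phi$ is therefore negative on the compact set $Z$, and it equals $\alpha$ at the origin. Now apply (W4). □

## References

Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry*. Springer, New York.

Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley, Hoboken.

Beliaev, D. and Wigman, I. (2018). Volume distribution of nodal domains of random band-limited functions. *Probab. Theory Related Fields* **172** 453–492.

Berry, M. V. (1977). Regular and irregular semiclassical wavefunctions. *J. Phys. A* **10** 2083–2091.

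Chen, Z. and Wang, S. (2019). Distributional properties and estimation in spatial image clustering. *Electron. J. Stat.* **13** 4367–4390.

Cheng, D. and Ginos, J. (2026). Cluster size distributions of discrete random fields. arXiv:2601.14586.

Chodosh, O. and Li, C. (2024). Generalized soap bubbles and the topology of manifolds with positive scalar curvature. *Ann. of Math.* **199** 707–740. arXiv:2008.11888.

Duclos, P. and Exner, P. (1995). Curvature-induced bound states in quantum waveguides in two and three dimensions. *Rev. Math. Phys.* **7** 73–102.

Gromov, M. (2019). Four lectures on scalar curvature. arXiv:1908.10612.

Hirsch, S., Kazaras, D., Khuri, M. and Zhang, Y. (2023). Spectral torical band inequalities and generalizations of the Schoen–Yau black hole existence theorem. arXiv:2301.08270.

Nazarov, F. and Sodin, M. (2009). On the number of nodal domains of random spherical harmonics. *Amer. J. Math.* **131** 1337–1357.

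Nazarov, F. and Sodin, M. (2016). Asymptotic laws for the spatial distribution and the number of connected components of zero sets of Gaussian random functions. *Zh. Mat. Fiz. Anal. Geom.* **12** 205–278.

Scanlon, T. M., Caylor, K. K., Levin, S. A. and Rodriguez-Iturbe, I. (2007). Positive feedbacks promote power-law clustering of Kalahari vegetation. *Nature* **449** 209–212.

Staver, A. C., Asner, G. P., Rodriguez-Iturbe, I., Levin, S. A. and Smit, I. (2019). Spatial patterning among savanna trees in high-resolution, spatially extensive data. *PNAS* **116** 10681–10685.

Watson, G. N. (1944). *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press, Cambridge.

Zhu, J. (2021). Width estimate and doubly warped product. *Trans. Amer. Math. Soc.* **374** 1497–1511.
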